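# Sparse Covariance Estimation at the Fundamental Limit for Arbitrary Supports

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the recovery of a covariance matrix $\Sigma\in\mathbb R^{n\times n}$ with $K$ correlated pairs from non-adaptive quadratic measurements $y_i=a_i^T\Sigma a_i+w_i$. For a uniformly random support, Pedarsani, Lee and Ramchandran recover all but a $10^{-4}$ fraction of the pairs from $6K$ noiseless measurements, and they handle noise with $\Theta(K\log^2 n)$ measurements. We allow an arbitrary support, arbitrary real values and an unknown diagonal. Without noise, we recover every pair from $(1+o(1))K$ measurements in $O(K\log K)$ arithmetic operations. The leading constant is optimal, and it is half that of Prony-type interpolation. With noise, we determine the number of measurements needed for exact support recovery up to a constant factor, at every signal-to-noise ratio, and we attain it with almost linear decoding time. At constant signal-to-noise ratio this number is $\Theta(K\log n/\log(K+1))$. In particular, $O(K)$ noisy measurements suffice whenever $K=n^{\Omega(1)}$.**

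## I. Introduction

A quadratic measurement $a^T\Sigma a$ is the variance of one projection of the data, and it can be tracked on a stream with a single counter. Suppose that only $K$ of the $N=\binom n2$ pairs of variables are correlated. We ask how many such measurements are needed to find these pairs, and whether that number can be reached by a decoder that does not scan all $N$ of them.

The starting point is the work of Pedarsani, Lee and Ramchandran [1], who apply sparse-graph codes to a uniformly random support with known diagonal. For $K=\Theta(n^{1-\delta})$, their message passing decoder finds a $1-\epsilon$ fraction of the entries from $c(\epsilon)K$ measurements in time $O(K)$. Their forward decoder finds all entries from a larger multiple of $K$, in time $O(K\log K)$ and with failure probability $O(\log K/K)$. Both tolerate noise with $\Theta(K\log^2n)$ measurements when the entries lie in a finite alphabet.

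Several other methods handle arbitrary supports. If the diagonal is known and there is no noise, the problem is one of sparse polynomial interpolation, for which $2K$ evaluations suffice [2]. Convex programming gives stable recovery of matrices with $k$ non-zero entries from $O(k\log(n^2/k))$ measurements, in time polynomial in $n$ [3]; see [4] for a precise analysis of Gaussian designs. Pagh's compressed matrix multiplication [5] amounts to $O(K\log^2 n)$ bilinear measurements with fast decoding. A Fourier coefficient of a vectorized matrix is also a bilinear form, so the sparse Fourier transform of [6] gives fast stable recovery from $O(K\log n\log\log n)$ such measurements. For unrestricted linear measurements, the role of the signal-to-noise ratio is studied in [7], [8]. We know of no earlier efficient quadratic scheme for arbitrary real entries that goes below $2K$ without noise, or that reaches $O(K)$ at a constant noise level with almost linear decoding time.

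Our designs hash the pair $\{i,j\}$ to the bin $h(i)+h(j)$ and read the bins through a Fourier transform. This idea is Pagh's [5], and Walsh–Hadamard versions appear in [9], [10]. In the noiseless case we fill the bins almost to a capacity $d$ and decode each bin from $d+1$ moments instead of $2d$. Random rescaling of the variables makes this possible by separating the magnitudes within a bin. In the noisy case the transform averages the noise, so each measurement can carry many bits of a location. We combine this with repeated correction of all entries found so far. Stages of geometrically decreasing size come from [11] and are also used in [1], and reading many bits per measurement follows [8]. Our last stage adapts the expander sketch of [12], which builds on [13], to quadratic measurements.

**Notation and Paper Organization.** Let $[n]=\{1,\dots,n\}$ and let $E$ be the set of its two-element subsets. For $e=\{i,j\}$ and $z\in\mathbb C^n$, write $z_e=z_iz_j$. For a map $h$ from $[n]$ to an abelian group, write $h(e)=h(i)+h(j)$. The symbol $\triangle$ denotes symmetric difference, and logarithms are natural unless a base is shown.

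Sections II and III give the model and the results. Sections IV and V treat the noiseless and noisy cases, Section VI proves the lower bounds, and Section VII concludes. Two proofs are deferred to the Appendix.

## II. Problem Formulation

Let $n\ge3$, and collect the off-diagonal entries of $\Sigma$ in $x\in\mathbb R^E$, with $x_{\{i,j\}}=\Sigma_{ij}$. We call $x$ $K$-sparse if it has at most $K$ non-zero entries. The diagonal is arbitrary and unknown, and we do not estimate it. We observe
$$y_k=a_k^T\Sigma a_k+w_k,\qquad a_k\in[-1,1]^n,\quad k\in[m],$$
where the $w_k\sim N(0,\sigma^2)$ are independent. The designs of [1] obey the same amplitude constraint. In the noisy case the significant entries have magnitude at least $c_0$, and the signal-to-noise ratio is $\rho=c_0^2/\sigma^2$.

A *scheme* knows $n,K,c_0,\sigma$ and draws all its measurement vectors at random in advance. It is judged by three quantities:

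1) its failure probability, over the design and the noise, for the worst fixed $\Sigma$;
2) the number of measurements $m$;
3) the time needed to output an estimate $\hat x$ as a list of non-zero entries.

Arithmetic, comparisons, rounding and elementary functions of real numbers have unit cost. As in [1], the design and its look-up tables are prepared offline. Ours occupy $n\,\mathrm{polylog}(n)$ words, except that the noisy scheme uses tables of total size $O(N\log K)$ when $K>n$.

## III. Main Results

**Theorem 1:** Let $\sigma=0$, $1\le K\le N$ and $1\le\mu_0\le\sqrt K$. There is a scheme with
$$m\le K+O(K\mu_0^{-1/3})$$
that recovers any fixed $K$-sparse $x$ exactly, with probability $1-O(\mu_0/K)$, in time $O(K\mu_0+K\log K)$. In particular, $\mu_0=\log K$ gives $m=(1+o(1))K$, time $O(K\log K)$ and failure probability $O(\log K/K)$.

For the noisy case, define
$$m^*=K+\frac{K\log(N/K)}{\log(1+K\rho)}+\frac{\log N}{\log(1+\rho)}.$$

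**Theorem 2:** Fix a constant $c\ge1$. For all $1\le K\le N/2$ and $\rho>0$, there is a scheme with $m=O(m^*)$ and decoding time $m\,\mathrm{polylog}(mn)$ that has the following guarantee. Suppose that some set $S$ of at most $K$ pairs satisfies
$$|x_e|\ge c_0\ \ (e\in S),\qquad \sum_{e\notin S}x_e^2\le\sigma^2 .$$
Then $\|\hat x-x\|_\infty\le c_0/4$ with probability at least $1-(10K)^{-c}$. On this event, if $x$ vanishes outside $S$, thresholding at $c_0/2$ returns exactly its support.

**Theorem 3:** (a) Without noise, a scheme that recovers each $K$-sparse $x$ with positive probability has $m\ge K$.

(b) Let $K\le N/2$ and $\sigma>0$. Suppose that a scheme finds, with probability at least $9/10$, the support of each $K$-sparse $x$ whose non-zero entries have magnitude at least $c_0$. Then $m=\Omega(m^*)$.

For constant $\rho$, which is the setting of [1], we have $m^*=\Theta(K\log n/\log(K+1))$.

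**Remark** Randomization is essential in Theorem 1. If $m<2K\le N$, any fixed design has a non-zero $2K$-sparse null vector, so it confuses two $K$-sparse vectors.

**Remark** The improvements are asymptotic. The message passing decoder of [1] remains faster by a factor $\log K$, and it has a smaller failure probability for its task of partial recovery. Like the noiseless results of [1] and [2], Theorem 1 assumes exact arithmetic. Its measurement vectors have rational entries with $O(\mu_0^4\log n)$ bits. The constants in Theorem 2 are very large.

## IV. Noiseless Case

All our designs are made of one building block. Let $B$ be a power of two, let $h:[n]\to\mathbb F_2^{\log_2B}$, and let $z\in\mathbb C^n$ satisfy $|z_i|\le1$. The pair $e$ lies in *bin* $h(e)$. Bins play the role of the right nodes of [1]. The *sketch* of $x$ with hash $h$ and modulation $z$ is
$$Y(g)=\sum_{e:\,h(e)=g}x_ez_e+\xi(g),\qquad g\ne0. \tag{1}$$

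**Lemma 1:** A sketch can be computed in time $O(B\log 2B)$ from $B$ measurements if $z$ is real, and from $4B$ measurements otherwise. The noise terms $\xi(g)$ are i.i.d., independent of the design, and satisfy $\mathbb E|\xi(g)|^2\le\sigma^2/B$.

*Proof:* Let $z$ be real. For each $\psi\in\mathbb F_2^{\log_2B}$, measure with the vector whose entries are $z_i(-1)^{\langle\psi,h(i)\rangle}$. The result is
$$y_\psi=\sum_i\Sigma_{ii}z_i^2+2\sum_ex_ez_e(-1)^{\langle\psi,h(e)\rangle}+w_\psi .$$
Set $Y(g)=\frac1{2B}\sum_\psi(-1)^{\langle\psi,g\rangle}y_\psi$, which is a Walsh–Hadamard transform. For $g\neq0$ the diagonal cancels, and by orthogonality the noise terms are independent $N(0,\sigma^2/4B)$.

For $z=\alpha+\mathrm i\beta$, put $p^\pm=(\alpha\pm\beta)/\sqrt2\in[-1,1]^n$. Then $z_e=\alpha_e-\beta_e+\mathrm i(p^+_e-p^-_e)$, so four real sketches suffice. ∎

**Example** Let $n=4$, let $h$ take the values $00,01,10,11$, and let $z$ be the all-ones vector. Four noiseless measurements give $\Sigma_{12}+\Sigma_{34}$, $\Sigma_{13}+\Sigma_{24}$ and $\Sigma_{14}+\Sigma_{23}$, whatever the variances are.

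A decoder that holds an estimate $\hat x$ can subtract its contribution from (1), obtaining a sketch of the *residual* $r=x-\hat x$. Each stage below uses fresh randomness and fresh measurements, so we analyze it with the current residual held fixed.

Unless stated otherwise, the values $h(i)$ are independent and uniform. Then sums of $h$ over subsets of $[n]$ are independent and uniform whenever the indicator vectors of these subsets are linearly independent over $\mathbb F_2$. In particular, the $h(e)$ are pairwise independent. Moreover, for $e\ne f$ and $e'\ne f'$, the collisions $h(e)=h(f)$ and $h(e')=h(f')$ are independent unless $e\triangle f=e'\triangle f'$. The next lemma controls the remaining dependence. It replaces the assumption of a random support.

**Lemma 2:** Let $A_{ef}$, for $e\ne f$, be events of probability at most $p$, any two of which are independent when their symmetric differences differ. For $c_{ef}\ge0$,
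$$\mathrm{Var}\Big(\sum_{e\ne f}c_{ef}1_{A_{ef}}\Big)\le p\sum_{v\subseteq[n]}\Big(\sum_{e\ne f,\ e\triangle f=v}c_{ef}\Big)^2. \tag{2}$$
Also, for all $u,u'\in\mathbb R^E$,
$$\sum_{v\subseteq[n]}\Big(\sum_{e\triangle f=v}u_eu'_f\Big)^2\le81\|u\|_2^2\|u'\|_2^2. \tag{3}$$

*Proof:* Two of the events have covariance zero if their symmetric differences differ, and at most $p$ otherwise. This gives (2).

For uniform $\varepsilon\in\{\pm1\}^n$, let $P=\sum u_e\varepsilon_e$ and $P'=\sum u'_e\varepsilon_e$. By Parseval's identity, the left side of (3) is $\mathbb E[P^2P'^2]$. Bonami's lemma [14] states that $\mathbb EP^4\le9^d(\mathbb EP^2)^2$ for multilinear polynomials of degree $d$. Apply it with $d=2$ after the Cauchy–Schwarz inequality. ∎

We now describe the main stage. Choose a power of two $B$ with $\mu=K/B\in[\mu_0,2\mu_0)$, and a prime $Q\in[\mu^3,2\mu^3]$. Set
$$d=\lceil\mu+\mu^{2/3}\rceil,\qquad M=n^2,\qquad \Gamma=4dM^{2d},\qquad b_i=1-i/M .$$
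Draw one hash $h$, and independent uniform *levels* $\lambda(i)\in\{0,\dots,Q-1\}$. For $\nu=0,\dots,d$, take the sketch with modulation $z_i=\Gamma^{-2\lambda(i)}b_i^\nu$. This uses $B(d+1)=K+O(K\mu^{-1/3})$ measurements. In each non-zero bin it gives the moments
$$Y_\nu=\sum_{e\text{ in the bin}}v_eb_e^\nu,\qquad v_e=x_e\Gamma^{-2\lambda(e)}.$$

The number $M^2b_e=M^2-(i+j)M+ij$ is an integer, and $0<ij<M$. It therefore determines $ij$ and $i+j$, from which $e$ is found by solving a quadratic, as in [1]. In particular, distinct nodes $b_e$ differ by at least $M^{-2}$ and at most $1$.

**Deflation Algorithm** In each non-zero bin, repeat the following at most $d$ times, stopping if the current $Y_0$ is zero.

1) Round $Y_1/Y_0$ to the nearest multiple $b$ of $M^{-2}$, and record the pair with node $b$.
2) Replace the sequence $(Y_\nu)$ by $(Y_{\nu+1}-bY_\nu)$, which is one term shorter.

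Abandon the bin if a rounded value is not the node of a new pair. Otherwise solve the Vandermonde system given by the first original moments for the values $v_e$ of the recorded pairs, and output $\hat x_e=v_e\Gamma^{2\lambda(e)}$.

The ratio step is Bernoulli's classical method for a dominant root. A bin costs $O(d^2)$ operations and outputs at most $d$ pairs.

### A. Analysis of the Deflation Algorithm

Call two pairs $e,f$ in the support *close* if $\Gamma^{-1}<|v_e/v_f|<\Gamma$.

**Lemma 3:** A non-zero bin is decoded exactly if it holds at most $d$ pairs of the support, no two of which are close.

*Proof:* Number these pairs $1,\dots,L$ in order of decreasing $|v|$. Suppose the first $j-1$ nodes have been found, where $j\le L$. The current sequence has at least two terms, and it equals
$$\sum_{l\ge j}v'_lb_l^\nu,\qquad v'_l=v_l\prod_{i<j}(b_l-b_i).$$
Here $|v'_j|\ge|v_j|M^{-2(d-1)}$, while $|v'_l|\le|v_j|/\Gamma$ for $l>j$. Hence
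$$\kappa:=\sum_{l>j}|v'_l|/|v'_j|\le \frac1{4M^2}.$$
So $Y_0\ne0$ and $|Y_1/Y_0-b_j|\le\kappa/(1-\kappa)<1/(2M^2)$, and rounding returns $b_j$. After $L$ steps the sequence is zero. The nodes are distinct, so the Vandermonde system gives the correct values. ∎

**Lemma 4:** For an absolute constant $C$, the residual after deflation has at most $K_1=CK\mu^{-1/3}$ non-zero entries, with probability $1-O(\mu/K)$.

*Proof:* Enlarge the support to a set of exactly $K$ pairs. Let $L_g$ count those in bin $g$, and let $Z$ count the ordered collisions among them. Then
$$\sum_g(L_g-\mu)^2=K+Z-K^2/B.$$
We have $\mathbb EZ\le K^2/B$, and Lemma 2 gives $\mathrm{Var}\,Z\le81K\mu$. By Chebyshev's inequality, $\sum_g(L_g-\mu)^2\le2K$ except with probability $81\mu/K$.

If $L_g>d$, then $L_g-\mu\ge\mu^{2/3}$, and so $L_g\le2\mu^{-1/3}(L_g-\mu)^2$. Such a bin leaves at most $L_g+d\le2L_g$ residual entries. Overloaded bins therefore leave at most $8K\mu^{-1/3}$ in total.

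If $e$ and $f$ are close, then $\lambda(e)-\lambda(f)$ equals the integer $n_{ef}$ nearest to $\frac12\log_\Gamma|x_e/x_f|$. For distinct $e,f$ in the true support, define
$$A_{ef}=\{h(e)=h(f),\ \ \lambda(e)-\lambda(f)\equiv n_{ef}\pmod Q\}.$$
The linear form $\lambda(e)-\lambda(f)$ over $\mathbb F_Q$ has support $e\triangle f$, and two non-zero forms with different supports are linearly independent. So Lemma 2 applies with $p=1/(BQ)$.

The number of events $A_{ef}$ that occur thus has mean at most $K\mu^{-2}$ and variance at most $81K\mu^{-2}$. It is at most $2K\mu^{-4/3}$, except with probability $81\mu^{2/3}/K$. Each such event spoils at most one further bin, which leaves at most $2d=O(\mu)$ residual entries.

Finally, bin $0$, if not overloaded, leaves at most $d$ entries, and $d=O(K\mu^{-1/3})$ because $\mu\le2\sqrt K$. Lemma 3 covers all other bins. ∎

### B. Removal of the Remaining Entries

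**Singleton Algorithm** Run a stage for each $t\ge0$ with $k=4^{-t}K_1\ge1$. Let $B_t$ be the least power of two that is at least $64\cdot2^{-t}K_1$. A *trial* draws a hash with $B_t$ bins and takes two sketches of the residual, with modulations $z_i=1$ and $z_i=b_i$. Each non-zero bin in which $Y_0\neq0$ and $Y_1/Y_0$ is a node $b_e$ contributes the value $Y_0$ to coordinate $e$ of the trial's output. The stage runs three independent trials and adds their coordinate-wise median to $\hat x$.

Suppose that the residual is $k$-sparse. A trial errs in at most $Z_0+2Z$ coordinates, where $Z_0$ counts residual entries in bin $0$ and $Z$ counts ordered collisions. This quantity has mean at most $3k^2/B_t\le3k/64$. By Lemma 2 and pairwise independence, its variance is $O(k^2/B_t)$. It therefore exceeds $k/8$ with probability $O(1/B_t)$.

If two trials each err in at most $k/8$ coordinates, the new residual is $k/4$-sparse. So the stage fails with probability $O(B_t^{-2})$. Since $4^t\le K_1$, these probabilities sum to $O(1/K_1)=O(\mu/K)$. If no stage fails, the final residual is zero.

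These stages use $6\sum_tB_t=O(K\mu^{-1/3})$ measurements. Deflation takes time $O(Bd^2)=O(K\mu)$. The transforms, the sorting of output lists, and the subtraction of $O(K)$ entries from each of $O(\log K)$ sketches take time $O(K\log K)$. This proves Theorem 1.

## V. Noisy Case

All modulations in this section have the form $z_i=\varepsilon_i\zeta_i$, where $|\zeta_i|=1$ and the $\varepsilon_i$ are independent random signs. In a sketch of $r$, the *reading* of $e$ is $\bar z_eY(h(e))$, taken to be $0$ if $h(e)=0$.

Given a threshold $\tau>0$, call $e$ *disturbed* if $h(e)=0$ or if its reading differs from $r_e$ by more than $2\tau$. Define the masses and the load by
$$u_f=\min(1,r_f^2/\tau^2),\qquad \Phi_\tau(r)=\sigma^2/\tau^2+\sum_fu_f .$$

**Lemma 5:** Fix $r$ and $\zeta$.

(a) For any fixed $h$ with $h(e)\ne0$,
$$\Pr(e\text{ is disturbed})\le\frac{\sigma^2}{B\tau^2}+\sum_{f\ne e:\ h(f)=h(e)}u_f .$$

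(b) Let $h$ be uniform, let $0<\theta\le1/4$, and suppose that $\max(1,\Phi_\tau(r))\le\theta^3B$. In any fixed set of at most $s$ pairs, at most $\theta s$ are disturbed, except with probability $O(\theta/\min(s,B))$.

*Proof:* See Appendix A. ∎

We also use a standard coding fact [15]. There is an absolute constant $\eta>0$ such that, for every prime $q$ and every $\ell\geq1$, some linear code $\mathrm{Enc}:\mathbb F_q^\ell\to\mathbb F_q^L$ with $L=O(\ell)$ corrects $\eta L$ errors in time $\mathrm{poly}(\ell,\log q)$. For instance, take a Reed–Solomon code over the smallest extension with at least $2\ell$ elements. If the extension is proper, concatenate it with a linear Gilbert–Varshamov code.

Let $\theta_0\le1/16$ be a small absolute constant. Stage $t=0,1,\dots$ has parameters
$$k=32^{-t}K,\qquad W=72\cdot16^{-t}K,\qquad\theta=2^{-t}\theta_0,\qquad\tau=\sigma/\sqrt W,$$
and $B$ is the least power of two that is at least $4W/\theta^3$. We add a subscript $t$ when needed. Note that
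$$\theta W=72\theta_0k,\qquad 36k\tau^2=2^{-t-1}\sigma^2,\qquad B\le576\,\theta_0^{-3}2^{-t}K. \tag{4}$$
Stages are run as long as $k\ge1$ and $\rho W\ge144$. The decoder keeps an estimate $\hat x$, initially zero, and a list $\mathcal L$ of candidate pairs, initially empty.

The location sketches of a stage are designed as follows. Let $q$ be the largest prime not exceeding $\min(\sqrt{\rho W}/4,\,n)$. Then $q\ge3$ and $c_0\ge4q\tau$. Put $\beta=1$ if $K\le n$, and $\beta=\lfloor\sqrt k\rfloor$ otherwise. Split $[n]$ into $D=\lceil n/\beta\rceil$ blocks of size at most $\beta$. Label the blocks by distinct elements of $\mathbb F_{q^\ell}$, where $\ell\ge1$ is minimal with $q^\ell\ge D$.

Let $\alpha_i$ be the label of the block containing $i$, and put $\chi(i)=(\alpha_i,\alpha_i^2)\in\mathbb F_q^{2\ell}$. Since $q$ is odd, $\chi(e)$ determines the multiset $\{\alpha_i,\alpha_j\}$ through one square root in $\mathbb F_{q^\ell}$. We call this multiset the *type* of $e$.

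Draw one hash and one sign vector. With $\omega=e^{2\pi\mathrm i/q}$, take the $L+1=O(\ell)$ sketches with modulations
$$z^{(0)}_i=\varepsilon_i,\qquad z^{(l)}_i=\varepsilon_i\,\omega^{\mathrm{Enc}(\chi(i))_l}\quad(l\in[L]).$$

**Location Algorithm** In each non-zero bin $g$, round the phases of $Y_l(g)/Y_0(g)$ to powers of $\omega$, and decode the resulting word to a type. If exactly one pair has this type and lies in bin $g$, add it to $\mathcal L$. For $\beta>1$ this is a look-up in an offline table. Skip any bin in which a step is undefined.

**Correction Algorithm** Take five more sketches with $B$ bins and $\zeta=1$, with independent hashes and signs. For *every* $e\in\mathcal L$, including pairs found in earlier stages, add the first reading to $\hat x_e$ if all five readings have magnitude above $4\tau$.

Because old candidates are revisited, an entry that was estimated badly never has to be located again. Location is thus needed only for entries of magnitude at least $c_0$, and this is what permits a large $q$.

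### A. Analysis of the Location and Correction Algorithms

We maintain the following invariant. At the start of stage $t$ there is a set $S$ with
$$|S|\le k_t,\qquad\sum_{e\notin S}r_e^2\le(2-2^{-t})\sigma^2,\qquad|r_e|\ge c_0\ \text{ for } e\in S\setminus\mathcal L. \tag{5}$$
It holds at $t=0$ by hypothesis. It implies $\Phi_\tau(r)\le W+k+2W\le\theta^3B$, so Lemma 5(b) applies to every sketch of the stage. The implied constants in the next two lemmas do not depend on $\theta_0$.

**Lemma 6:** Assume (5). After location, $|S\setminus\mathcal L|\le(2+2/\eta)\theta W$, except with probability $O(\theta/\sqrt W)$.

*Proof:* Suppose that $|r_e|\ge c_0$ and that $e$ is undisturbed in sketches $0$ and $l$. Both readings have relative error at most $2\tau/c_0\le1/(2q)$, and hence phase error at most $\pi/(4q)$. By linearity of the code, the $l$-th symbol in bin $h(e)$ is then rounded to $\mathrm{Enc}(\chi(e))_l$.

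Call a sketch *poor* if it disturbs more than $\theta W$ members of $S$. By Lemma 5(b) with $s=W$, each sketch is poor with probability $O(\theta/W)$. By Markov's inequality, except with probability $O(\theta/W)$, sketch $0$ is not poor and at most $\eta L/2$ of the others are poor.

On this event, at most $2\theta W/\eta$ members of $S$ are disturbed in more than $\eta L/2$ of the non-poor sketches $l\in[L]$. At most $\theta W$ are disturbed in sketch $0$. So the type is decoded correctly for all but $(1+2/\eta)\theta W$ of the previously unlisted members of $S$.

It remains to count failed look-ups. Let $Z$ count the $(e,f)$ for which $e\in S$, $f\ne e$ has the same type, and $h(e)=h(f)$. Then $\mathbb EZ\le k\beta^2/B\le\theta W/2$. To apply (2), we split the potential terms in two classes.

- At most $k\beta^2$ have $|e\triangle f|=4$, and each such difference arises at most 6 times.
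- At most $2k\beta$ have $|e\triangle f|=2$, and each such difference arises at most $k$ times.

Therefore
$$\mathrm{Var}\,Z\le(6k\beta^2+2k^2\beta)/B\le8k^{5/2}/B\le2\theta^3W^{3/2}.$$
Chebyshev's inequality gives $\Pr(Z>\theta W)\le8\theta/\sqrt W$. ∎

**Lemma 7:** If $\theta_0$ is small enough and (5) holds at stage $t$, then it holds with $t+1$ in place of $t$ after the stage, except with probability $O(\theta/\sqrt W)$.

*Proof:* Condition on an outcome of location that satisfies Lemma 6. Let $H=S\cup\{e:|r_e|>2\tau\}$, so that $|H|\le k+W/2\le W$. Define $S'$ as the union of

1) $S\setminus\mathcal L$;
2) the members of $\mathcal L\cap H$ disturbed in at least one correction sketch;
3) the members of $\mathcal L$ disturbed in all five.

By Lemma 5(b), the second set has size at most $5\theta W$, except with probability $O(\theta/W)$.

For the third set, (4) gives
$$|\mathcal L|\le\sum_jB_j\le1152\,\theta_0^{-3}K\le72\,\theta_0^{-4}K=\theta^{-4}W.$$
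For $j=1,\dots,5$, apply Lemma 5(b) to sketch $j$, with $s=\theta^{j-5}W\ge W$, and with the set of candidates disturbed in all earlier correction sketches. This set is independent of sketch $j$. It follows that the third set has size at most $\theta W$, except with probability $O(\theta/W)$.

Thus $|S'|\le(8+2/\eta)\,72\theta_0k\le k/32$ for small $\theta_0$. Members of $S'\setminus\mathcal L$ are unchanged members of $S\setminus \mathcal L$, so they have magnitude at least $c_0$.

Let $r'$ be the new residual, and consider $e\notin S'$.

- If $e\notin\mathcal L$, then $e\notin S$ and $r'_e=r_e$.
- If $e\in\mathcal L\setminus H$, some reading has magnitude at most $4\tau$, so $r'_e=r_e$.
- If $e\in\mathcal L\cap H$, all readings are within $2\tau$ of $r_e$. If $e$ is updated, then $|r'_e|\le2\tau<|r_e|$. If it is not, then $|r'_e|=|r_e|\le6\tau$.

So no entry outside $S'$ grows, and entries of $S\setminus S'$ end with magnitude at most $6\tau$. By (4),
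$$\sum_{e\notin S'}r_e'^2\le\sum_{e\notin S}r_e^2+36k\tau^2\le(2-2^{-t-1})\sigma^2.\qquad∎$$

### B. The Final Stage

Once $\rho W$ is bounded, a measurement yields only a bounded number of location bits. We then remove all remaining entries in a single step.

**Lemma 8:** Fix a constant $c'$, and let $W\ge1$ and $\tau>0$. There is a collection of sketches, using $O(W\log n)$ measurement vectors in $\{\pm1\}^n$, with the following property. For any fixed $r$ with $\Phi_\tau(r)\le W$, a decoder running in time $W\,\mathrm{polylog}(nW)$ returns $\tilde r$ with $\|\tilde r-r\|_\infty\le2\tau$, with probability at least $1-(10n)^{-c'}$.

*Proof:* See Appendix B. ∎

We can now prove Theorem 2. Let $T$ be the first index with $k_T<1$ or $\rho W_T<144$, and suppose that (5) holds at $T$. Since $k_T\le W_T/72$, in either case $|S|<2/\rho$.

If $\rho\ge144$, then $S$ is empty and $\|r\|_\infty\le\sqrt2\sigma\le c_0/4$. If $\rho<144$, put $\tau=c_0/8$, so that $\Phi_\tau(r)\le(64+2+128)/\rho$. Apply Lemma 8 with $W=200/\rho$ and $c'=2$, and add $\tilde r$ to $\hat x$. The error is then at most $c_0/4$. This step uses $O(\rho^{-1}\log n)=O(\log N/\log(1+\rho))$ measurements.

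Next we count the measurements of a stage $t<T$. For either choice of $\beta$ we have $D\le n$ and $\log D=O(\log(N/k_t))$. By Bertrand's postulate, $\log q=\Omega(\min(\log(\rho W_t),\log n))$. Hence $\ell=O(1+\log(N/k_t)/\log(\rho W_t))$. Moreover, since $N/K\geq 2$ and $\rho W_t\ge144$,
$$\log(N/k_t)\le(1+5t)\log(N/K),\qquad\log(1+K\rho)\le(1+t)\log(\rho W_t).$$
By (4), all these stages together use
$$O\Big(\sum_{t\ge0}2^{-t}(1+t)^2K\Big[1+\frac{\log(N/K)}{\log(1+K\rho)}\Big]\Big)=O(m^*)$$
measurements. There are $\mathrm{polylog}(n)$ sketches, the list has $O(K)$ members, and each bin is processed in polylogarithmic time. This gives the stated running time.

Every stage that is run has $2^t\le K^{1/5}$. So, for small $\theta_0$, the total failure probability is at most
$$\sum_{t<T}O(\theta_02^t/\sqrt K)+(10n)^{-2}\le K^{-3/10}/40 .$$
Run $2J-1$ independent copies, with $J=\lceil4c\rceil$, and output their coordinate-wise median. This fails only if $J$ copies fail, which has probability at most $4^J(K^{-3/10}/40)^J\le(10K)^{-c}$. Theorem 2 follows.

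**Remark** For $K=n^{\Omega(1)}$, the failure probability can be made any inverse power of $n$. For smaller $K$ and constant $\rho$, Lemma 8 alone gives that reliability with $O(K\log n)$ measurements.

## VI. Lower Bounds

We prove Theorem 3. In each family below, the diagonal is a known constant, large enough to make every matrix in the family positive definite. Any randomness of the decoder is counted as part of the design.

For (a), draw $x$ uniformly from $[1,2]^S$, where $S$ is a fixed set of $K$ pairs. If $m<K$, every design has a non-zero null vector supported on $S$. Each line in that direction contains at most one correctly decoded point. By Fubini's theorem the average success probability is zero.

For (b), we begin with the usual capacity argument, as in [7], [8]. For $j\in\{1,K\}$, choose a uniform support of size $j$ and independent uniform values $\pm c_0$. Given the design, each $a^T\Sigma a$ has variance at most $4jc_0^2$. So the measurements carry at most $\frac m2\log(1+4j\rho)\le2m\log(1+j\rho)$ nats about $x$. Since $\binom Nj\ge3$, Fano's inequality gives
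$$2m\log(1+j\rho)\ge0.9\log\tbinom Nj-\log2\ge\tfrac14\log\tbinom Nj\ge\tfrac j4\log(N/j).$$
This yields the second and third terms of $m^*$.

For the first term, suppose that $m\le K/2$, and fix $S$ with $|S|=K$. Among the $K$ columns of the measurement map indexed by $S$, at most $m$ lie outside the span of the others. So for some fixed $e\in S$, column $e$ lies in the span of the others with probability at least $1/2$ over the design.

Let $x_e$ be $0$ or $c_0$ with equal probability, and draw the other entries on $S$ independently and uniformly from $[c_0,c_0+U]$. For a design with the above property, changing $x_e$ has the same effect as a fixed translation of the other entries. The total variation distance between the two laws of $y$ therefore tends to $0$ as $U\to\infty$. By dominated convergence, the average error probability is at least $1/4-o(1)$, a contradiction. ∎

## VII. Conclusion

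For arbitrary supports, the optimal number of noiseless quadratic measurements is $(1+o(1))K$, and the optimal number of noisy ones is $\Theta(m^*)$. Both are attained with decoding time almost linear in the number of measurements. We leave open the leading constant under noise, the design of a version with practical constants, and whether arbitrary supports admit decoding in time $O(K)$.

## Appendix

### A. Proof of Lemma 5

Let $F=\{f:|r_f|\le\tau\}$, and define $\xi(0)$ as an additional independent copy of the bin noise. Write $f\sim e$ if $f\ne e$ and $h(f)=h(e)$. Set
$$X_e=1_{h(e)=0}+1_{|\xi(h(e))|>\tau}+\#\{f\notin F:f\sim e\}+\tau^{-2}\Big|\sum_{f\in F,\,f\sim e}r_fz_f\Big|^2 .$$
Then $X_e\ge0$, and $X_e\ge1$ whenever $e$ is disturbed. Expanding the square gives
$$X_e=1_{h(e)=0}+1_{|\xi(h(e))|>\tau}+\sum_{f\sim e}u_f+\tau^{-2}\sum_{\substack{f\ne f'\in F\\ f,f'\sim e}}r_fr_{f'}z_f\bar z_{f'} . \tag{6}$$
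The last term has mean zero over the signs. Markov's inequality now proves (a).

For (b), sum (6) over the given set, and call the four resulting sums $Z_1,\dots,Z_4$. Each of the first three has mean at most $\theta^3s$, and $\mathbb EZ_4=0$. Their variances are bounded as follows.

- Pairwise independence gives $\mathrm{Var}\,Z_1\le\theta^3s$.
- Two distinct pairs share a bin with probability $1/B$, and otherwise they see independent noise. So $\mathrm{Var}\,Z_2\le\theta^3(s+s^2/B)$.
- Lemma 2 and $\|u\|_2^2\le\sum u_f\le\theta^3B$ give $\mathrm{Var}\,Z_3\le81\theta^3s$.

Finally, expand $\mathbb EZ_4^2$ over two triples $(e_1,f_1,f_1')$ and $(e_2,f_2,f_2')$. Averaging over the signs removes all terms except those with $f_1\triangle f_1'=f_2\triangle f_2'$. A remaining term vanishes unless $h$ sums to zero on each of
$$e_1\triangle f_1,\qquad f_1\triangle f'_1,\qquad e_2\triangle f_2 .$$
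The first two sets are distinct and non-empty, so they are linearly independent over $\mathbb F_2$. With the other indices fixed, the third lies in their span for at most four choices of $e_2$. Summed over $e_1$ and $e_2$, the probabilities are therefore at most $s^2/B^3+4s/B^2$.

Since $|r_f|/\tau=\sqrt{u_f}$ on $F$, inequality (3) gives
$$\mathbb EZ_4^2\le81\Big(\sum_fu_f\Big)^2\Big(\frac{s^2}{B^3}+\frac{4s}{B^2}\Big)\le81\theta^6(s^2/B+4s).$$
Thus $\sum_eX_e$ has mean at most $3\theta^3s\le\theta s/2$ and variance $O(\theta^3(s+s^2/B))$. Chebyshev's inequality proves (b). ∎

### B. Proof of Lemma 8

It is enough to produce a list of $W\,\mathrm{polylog}(n)$ pairs that contains every $e$ with $|r_e|>2\tau$. Indeed, by Lemma 5(a), a fresh real sketch with at least $20W$ bins disturbs any given pair with probability at most $1/10$. So the medians of $O(\log n)$ independent readings are within $2\tau$ for all pairs, with the required probability. We output these medians on the list and zero elsewhere. If $W\ge N$, the list can be all of $E$, so assume that $W<N$.

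We follow the architecture of [12]. The new requirement is that every hash and every code symbol of $\{i,j\}$ must be the sum of a term for $i$ and a term for $j$.

We use the following result of [12, Theorem 1], in which $\mathrm{vol}$ denotes the sum of degrees. A vertex set $V$ in a graph is an *$\epsilon$-spectral cluster* if

- at most $\epsilon\,\mathrm{vol}(V)$ edges leave $V$, and
- each $A\subseteq V$, with $a=\mathrm{vol}(A)/\mathrm{vol}(V)$, sends at least $(a(1-a)-\epsilon)\mathrm{vol}(V)$ edges to $V\setminus A$.

For $\epsilon\le1/2000000$, one can find disjoint vertex sets in polynomial time such that every $\epsilon$-spectral cluster $V$ has one of them, $U$, with $\mathrm{vol}(V\setminus U)\le3\epsilon\,\mathrm{vol}(V)$ and $\mathrm{vol}(U\setminus V)\le2250000\,\epsilon\,\mathrm{vol}(V)$.

Fix a small absolute constant $\kappa>0$, and a constant $\delta>0$ with $(4\delta)^\eta\le1/4$. Let $\Lambda=\lceil C\log n\rceil$, where the constant $C$ is chosen last and is sufficiently large.

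*Step 1: groups of small mass.* If $W<\Lambda^2$, put $G=1$. Otherwise let $G$ be the power of two with $\Lambda^2\le W/G<2\Lambda^2$. Put $\mu=W/G$. A uniform hash $h_0:[n]\to\mathbb F_2^{\log_2G}$ places the pair $e$ in group $h_0(e)$. We claim that every group has total mass at most $6\mu$, except with probability $G(n+1)e^{-\Lambda}$. This is clear for $G=1$, so assume $\mu\ge\Lambda^2$.

Suppose that $X$ is a sum of adapted $[0,1]$-valued variables whose conditional means are bounded by constants with sum $\nu$. Then $\mathbb Ee^X\le e^{2\nu}$, and so
$$\Pr(X>2\nu+\Lambda)\le e^{-\Lambda}. \tag{7}$$
Fix a group $\gamma$, and let
$$\Delta_j=\sum_{i<j}u_{\{i,j\}}1_{h_0(i)+h_0(j)=\gamma},\qquad\nu_j=\frac1G\sum_{i<j}u_{\{i,j\}} .$$
Given $h_0(j)$, the terms of $\Delta_j$ are independent. By (7), $\Delta_j\le2\nu_j+\Lambda$ for all $j$, except with probability $ne^{-\Lambda}$. Then $\Delta_j\le3\nu_j$ when $\nu_j\ge\Lambda$, and $\Delta_j\le3\Lambda$ for the other indices.

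Given $h_0(1),\dots,h_0(j-1)$, the mean of $\Delta_j$ is $\nu_j$. Apply (7) to the variables $\min(\Delta_j/3\Lambda,1)$ over the indices with $\nu_j<\Lambda$. Except with further probability $e^{-\Lambda}$, we obtain
$$\sum_j\Delta_j\le3\sum_j\nu_j+3\Lambda^2\le6\mu.$$
This proves the claim. Fix such an $h_0$.

*Step 2: the design.* Put $b=\lceil10\log_2\Lambda\rceil$ and $R=\lceil16\Lambda/(\kappa b)\rceil$. Take a $d$-regular graph $\mathcal G$ on $[R]$ whose non-trivial eigenvalues have magnitude at most $\kappa d$. For a suitable even constant $d$, such graphs exist for all large $R$ [16].

Label the variables by distinct elements $\alpha_i$ of the field of size $2^{\lceil\log_2n\rceil}$, and put $\chi(i)=(\alpha_i,\alpha_i^3)$. As in double-error-correcting BCH codes, $\chi(e)$ determines $\alpha_i+\alpha_j\ne0$ and $\alpha_i\alpha_j$, and hence $e$, in polylogarithmic time.

Encode $\chi(i)$ in an $\mathbb F_2$-linear way as a Reed–Solomon codeword $(c_1(i),\dots,c_R(i))$ over $\mathbb F_{2^b}$, of rate at most $1/2$. This code corrects $R/4$ errors.

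For each position $p\in[R]$, draw independent uniform *names* $\phi_p:[n]\to\mathbb F_2^b$. The *payload* $P_p(i)$ consists of $c_p(i)$ and the names $\phi_{p'}(i)$ for the $d$ neighbors $p'$ of $p$. Encode it with the binary code $\mathrm{Enc}$ of Section V, whose length $L$ satisfies $b\le L=O(b)$.

Let $B'$ be the least power of two that is at least $8\mu/\delta$. For each $(p,l)\in[R]\times[L]$, draw fresh signs and a uniform linear map $M_{p,l}:\mathbb F_2^b\to\mathbb F_2^{\log_2B'}$. Take two sketches with the hash
$$i\mapsto(h_0(i),\,M_{p,l}\phi_p(i)),$$
one with modulation $\varepsilon_i$ and one with $\varepsilon_i(-1)^{\mathrm{Enc}(P_p(i))_l}$. The total is $2RLGB'=O(W\log n)$ measurements.

*Step 3: reading the payloads.* For every group $\gamma$, position $p$ and name $\phi\in\mathbb F_2^b$, compare the signs of the two sketches in bin $(\gamma,M_{p,l}\phi)$. This gives one bit for each $l$, with an arbitrary bit for the zero bin. Decode these $L$ bits to a payload.

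Fix $e$ with $|r_e|>2\tau$. Call $p$ *good* if the payload decoded at $(h_0(e),p,\phi_p(e))$ is $P_p(e)$. Call $p$ *crowded* if $\phi_p(e)=0$, or if the other pairs with the same group and the same name have total mass above $\delta$. Positions are crowded independently, each with probability at most
$$2^{-b}(1+6\mu/\delta)\le2^{-b/2}.$$

Now condition on all names, and let $p$ be uncrowded. Average Lemma 5(a) over $M_{p,l}$. Each of the two sketches disturbs $e$ with probability at most
$$\frac1{B'}+\frac{\mu}{B'}+\delta+\frac{6\mu}{B'}\le2\delta .$$
If neither does, the bit is correct, because $|r_e|>2\tau$. The bit errors are conditionally independent over $(p,l)$. So uncrowded positions fail to be good independently, each with probability at most $2^L(4\delta)^{\eta L}\le2^{-b}$.

Consequently, the probability that more than $\kappa R$ positions are not good is at most
$$2\cdot2^R\,2^{-\kappa bR/4}\le2e^{-\Lambda},$$
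where we used $b\ge8/\kappa$. Take a union bound over all $e$ with $|r_e|>2\tau$.

*Step 4: assembling the pairs.* For each group, form a graph on the vertices $(p,\phi)$. Join $(p,\phi)$ and $(p',\phi')$ when $pp'$ is an edge of $\mathcal G$ and each decoded payload lists the other's name. This graph has $\mathrm{polylog}(n)$ vertices and maximum degree at most $d$.

For $e$ as above, let $V=\{(p,\phi_p(e)):p\text{ good}\}$ in the graph of its group. The set $V$ induces a copy of $\mathcal G$ restricted to the good positions. Edges leaving $V$ correspond to distinct edges of $\mathcal G$ that end at a position that is not good. So at most $\kappa dR$ edges leave $V$, and
$$(1-2\kappa)dR\le\mathrm{vol}(V)\le dR.$$
For $A\subseteq V$, with $a=\mathrm{vol}(A)/\mathrm{vol}(V)$, the expander mixing lemma shows that the number of edges between $A$ and $V\setminus A$ is at least
$$\frac{d|A||V\setminus A|}{R}-\kappa dR\ \ge\ a(1-a)\frac{\mathrm{vol}(V)^2}{dR}-\kappa dR\ \ge\ (a(1-a)-3\kappa)\mathrm{vol}(V).$$
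Thus $V$ is a $3\kappa$-spectral cluster, and the clustering algorithm returns a set $U$ with $\mathrm{vol}(U\triangle V)=O(\kappa dR)$.

Delete the vertices of degree below $d/2$ from every returned set. At most $4\kappa R$ vertices of $V$ have such a degree. Hence afterwards $|U\triangle V|=O(\kappa R)$, with an absolute implied constant, and this is at most $R/4$ for small $\kappa$.

From each returned set, form a word of length $R$. At position $p$, use the Reed–Solomon symbol in the payload of the set's vertex at $p$ if there is exactly one such vertex, and use zero otherwise. The word formed from $U$ differs from $(c_p(e))_p$ in at most $R/4$ places, so it decodes to $e$.

The resulting list has at most $GR2^b=W\,\mathrm{polylog}(n)$ members, and it is computed within the stated time. The probability that it misses a required pair is $O(n^3e^{-\Lambda})$, which is small enough when $C$ is large. ∎
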